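# Detecting an unknown pattern in a Gaussian matrix: The sharp price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y=X+E\in\mathbb R^{d_1\times d_2}$, where $E$ has i.i.d. $N(0,1)$ entries, and test whether $X=0$. An oracle knows the alternative up to permutations of its rows and columns. We ask by what factor the squared signal strength must grow for a test that knows nothing to match this oracle on every matrix. For a flat planted submatrix the factor is known to be constant. We show that it is constant on all matrices of bounded rank, and that over all $d\times d$ matrices its exact order is $(d/\log^2d)^{1/3}$. For polynomially related $d_1,d_2$ and every $s$, we determine its order over patterns supported on $s$ rows and $s$ columns. It is bounded until $s\asymp\log d_2$, then grows like $\sqrt{s/\log d_2}$, and saturates at a phase transition of the minimax rate of submatrix detection. One explicit test attains all the upper bounds.

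## 1 Introduction

Submatrix detection asks whether a noisy matrix contains a block of elevated entries in unknown rows and columns. Butucea and Ingster (2013) located the detection boundary for balanced blocks. Knight and Chhor (2026) found the minimax rate for blocks of every shape. They also showed that one test attains it for all shapes at once, under side conditions since removed by Zheng and Wang (2026).

Up to relabelling, a flat block is determined by its shape and height. The adaptation result therefore has another reading. When the mean is a flat block, an oracle who is given the entire mean matrix, with its rows and columns shuffled, gains only a constant factor over a statistician who is told nothing. We ask for which mean matrices this remains true, and how large the oracle's advantage can be.

Assume $d_1\le d_2$. Let $\mathbb P_X$ be the law of $Y=X+E$, and let $G$ be the group of row and column permutations. A test is a measurable function $\Delta$ of $Y$ with values in $\{0,1\}$. We fix $\eta\in(0,1)$ throughout.

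**Definition 1.** The risk of $\Delta$ against the pattern $X$ is
$$\mathcal R(\Delta,X)=\mathbb P_0(\Delta=1)+\max_{g\in G}\mathbb P_{gX}(\Delta=0).$$

**Definition 2.** The *oracle separation rate* of a matrix $M\neq0$ is
$$\mu^*(M)=\inf\{\mu>0:\ \inf_\Delta\mathcal R(\Delta,\mu M)<\eta\}.$$

**Definition 3.** Let $\mathcal M$ be a $G$-invariant class of matrices. Let $\Gamma(\Delta,\mathcal M)$ be the infimum of those $\gamma>0$ for which
$$\mathcal R(\Delta,\mu M)<\eta\quad\text{for all }M\in\mathcal M\setminus\{0\}\text{ and all }\mu\ge\sqrt\gamma\,\mu^*(M).$$
The *price of adaptation* over $\mathcal M$ is $\Gamma(\mathcal M)=\inf_\Delta\Gamma(\Delta,\mathcal M)$. It is always at least $1$.

We study two families of classes.

- $\mathcal S_s$ consists of the matrices with at most $s$ nonzero rows and at most $s$ nonzero columns. Thus $\mathcal S_{d_2}=\mathbb R^{d_1\times d_2}$.
- $\mathcal L_r$ consists of the sums of any number of matrices of rank at most $r$, no two of which share a nonzero row or a nonzero column. It contains every matrix of rank at most $r$.

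The signs and magnitudes of the entries are unrestricted in both.

### 1.1 Prior work

Detection of a *known* structure at an unknown location is well studied. Addario-Berry et al. (2010) treat general families of sets, Elimelech and Huleihel (2025) an arbitrary given subgraph of a random graph, and Oren-Loberman et al. (2026) given templates in a Gaussian matrix. In our terms these are oracle problems.

The closest work is that of Zheng and Wang (2026). They prove that adaptation costs a constant for collections of blocks with prescribed masses or energies, under packing conditions. Their oracle knows the shapes and strengths of the blocks, but not the entries inside them. Their proof projects moment tensors onto polynomially many coordinates per degree and uses the nonnegativity of those coordinates. They also show that the second moment lower bound of Abdalla, Paouris and Vershynin (2026) is tight up to constants for every set of directions. This expresses a detection radius as an optimization over priors, which remains to be solved in each problem.

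Comparison with an oracle who knows the parameter up to relabelling belongs to the compound decision tradition of Robbins (1951). Acharya et al. (2011) studied competitive tests for discrete distributions. Invariant moment tensors and their indexing by multigraphs are used by Bandeira et al. (2023) and by Kunisky, Moore and Wein (2024). We know of no earlier study of the price in Definition 3 for general matrices.

### 1.2 Our contributions

1. We determine $\Gamma(\mathcal S_s)$ up to constants for every $s$ when $d_1,d_2$ are polynomially related. This includes the price over all matrices. The worst case already occurs among $0/1$ patterns.
2. We prove $\Gamma(\mathcal L_r)\lesssim r/\log(er)$ in all dimensions, and show that no dimension-free bound is better. In particular, adaptation to the whole pattern is free at bounded rank.
3. We obtain the upper bounds without computing $\mu^*(M)$. The price is controlled by the number of linearly independent invariant polynomials of each degree, which we bound by counting multigraphs.

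Section 2 states the main results and Section 3 constructs the test. Section 4 relates them to submatrix detection, and Section 5 discusses what remains open. The proofs are in the supplement.

### 1.3 Notation

We write $L(x)=\log(ex)$, $\ell=L(d_2)$ and $\Lambda(s)=\log(1+d_2/s^2)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ the operator norm, and $\|\cdot\|_k$ the $L^k$ norm of a random variable. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also for complex arguments. The columns of $X$ are $x_1,\dots,x_{d_2}$, and $X_{IJ}$ is its restriction to $I\times J$. Constants in $\lesssim$ and $\asymp$ depend only on $\eta$, and on $A$ when $d_2\le d_1^A$ is assumed.

## 2 Main results

Let $s_*$ be the unique positive solution of
$$s_*\ell=d_1\Lambda(s_*).\tag{1}$$
The test $\Delta^*$ below is defined in (5). It depends only on $d_1,d_2,\eta$.

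**Theorem 1.** *Let $s\ge1$.*

1. *For all $d_1\le d_2$,*
$$\Gamma\big(\mathcal S_s\cap\{0,1\}^{d_1\times d_2}\big)\gtrsim 1+\sqrt{(s\wedge s_*)/\ell}.$$
2. *If $d_2\le d_1^A$, then $\Gamma(\Delta^*,\mathcal S_s)\lesssim1+\sqrt{(s\wedge s_*)/\ell}$.*

For polynomially related dimensions we therefore have
$$\Gamma(\mathcal S_s)\asymp1+\sqrt{\frac{s\wedge s_*}{\log(ed_2)}}.\tag{2}$$

**Theorem 2.** *For all $d_1\le d_2$ and $r\ge1$,*
$$1+\Big(\frac r\ell\wedge\sqrt{\frac{s_*}{\ell}}\Big)\ \lesssim\ \Gamma(\{M:\operatorname{rank}M\le r\})\ \le\ \Gamma(\Delta^*,\mathcal L_r)\ \lesssim\ \frac r{\log(er)}.$$

If $d_2\le d_1^A$ and $r\ge d_2^{1/A}$, the two theorems together show that the lower bound in Theorem 2 is the exact order. The choice $d_1=d_2=r^3$ shows that $r/\log(er)$ is the best dimension-free bound.

The lower bounds use random patterns that are invisible until their entries are revealed. The main work lies in the upper bounds, which show that no matrix gives the oracle a larger advantage.

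## 3 Upper bounds

Let $g$ be uniform on $G$, and define
$$T_k(X)=\mathbb E\,(gX)^{\otimes k},\qquad \omega_k(X)=\frac{\|T_k(X)\|^{2/k}}k,\qquad\omega(X)=\sup_{k\ge1}\omega_k(X).$$
Note that $\|T_k(X)\|^2=\mathbb E\langle X,gX\rangle^k$. The second moment method limits the oracle (Section B.1):
$$\mu^*(M)^2\gtrsim1/\omega(M).\tag{3}$$

Let $V_k(\mathcal M)$ be the span of $\{T_k(M):M\in\mathcal M\}$, let $D_k(\mathcal M)$ be its dimension, and let $(e_a)$ be an orthonormal basis of it. The *invariant $\chi^2$ polynomial* is
$$F_{k,\mathcal M}(z)=\sum_a\langle e_a,z^{\otimes k}\rangle^2 .$$
It does not depend on the basis. The tensors $e_a$ are $G$-invariant, so
$$F_{k,\mathcal M}(X)=\|T_k(X)\|^2\qquad\text{for }X\in\mathcal M.\tag{4}$$

Let $\mathcal F_k$ consist of the following homogeneous polynomials of degree $2k$:

- (a) $F_{k,\mathcal S_s}$ and $F_{k,\mathcal L_r}$, for all $s,r\ge1$;
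- (b) $\big(\sum_{I\times J}z_{ij}^2\big)^k$, for all nonempty $I,J$ with $(|I|+|J|)\ell\le k$;
- (c) $\sum_j\big(\sum_iz_{ij}^2\big)^k$;
- (d) for $k=1$ only, $d_2^{-1}\sum_i\big(\sum_jz_{ij}\big)^2$.

Let $E'$ be an independent copy of $E$, and put $Z=E+\mathrm iE'$. Define
$$[F]=\big(\mathbb E|F(Z)|^2\big)^{1/2},\qquad t(z)=\sup_{k\ge1}\max_{F\in\mathcal F_k}\Big(\frac{|F(z)|}{[F]}\Big)^{1/k}.$$
Both $t$ and $\omega$ are homogeneous of degree two. Our test is
$$\Delta^*=\mathbf 1\Big\{\mathbb P\big(t(Y+\mathrm iE')>h\mid Y\big)>\tfrac12\Big\},\qquad h=12/\sqrt\eta.\tag{5}$$

**Proposition 1.** *We have $\mathbb P_0(\Delta^*=1)<\eta/2$. There is a constant $C_\eta$ such that $\mathbb P_X(\Delta^*=0)\le\eta/2$ whenever $t(X)\ge C_\eta$.*

It remains to compare the deterministic quantities $\omega$ and $t$. The polynomials (a) give (Section B.1)
$$\omega_k(X)\le4\,D_k(\mathcal M)^{1/(2k)}\,t(X)\qquad\text{for }X\in\mathcal M,\ \mathcal M\in\{\mathcal S_s,\mathcal L_r\}.\tag{6}$$
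Thus exponentially many invariants per degree cost only a constant.

**Proposition 2.** *For all $k,s,r\geq 1$ and all dimensions,*
$$D_k(\mathbb R^{d_1\times d_2})^{1/k}\lesssim\frac k{L(k)^2},\qquad D_k(\mathcal S_s)^{1/k}\lesssim\frac s{L(s)},\qquad D_k(\mathcal L_r)^{1/k}\lesssim\frac{r^2}{L(r)^2}.$$

The polynomials (b)–(d) improve on (6) for small supports and for high degrees.

**Proposition 3.**

1. *For $X\in\mathcal L_r$, we have $\omega(X)\lesssim\frac r{L(r)}\,t(X)$.*
2. *If $d_2\le d_1^A$ and $X\in\mathcal S_s$, then $\omega(X)\lesssim\big(1+\sqrt{(s\wedge s_*)/\ell}\big)\,t(X)$.*

If $\omega\le\gamma t$ on $\mathcal M$, then (3) gives $t(\mu gM)\gtrsim\mu^2/(\gamma\mu^*(M)^2)$ for every nonzero $M\in\mathcal M$ and every $g$. Proposition 1 then yields $\Gamma(\Delta^*,\mathcal M)\lesssim\gamma$. Hence Proposition 3 implies the upper bounds in both theorems.

## 4 Comparison with existing results

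### 4.1 Relation to Knight and Chhor (2026)

For a flat $s\times s$ block with $s\le d_2^{2/3}$, scanning requires a squared height of order $\ell/s$. The column-sum tests of Knight and Chhor require $\phi_{12}=d_1\Lambda(s)/s^2$. Equation (1) says that these two rates cross at $s_*$. Their phase transition therefore governs the price of adaptation to arbitrary matrices, and the change of regime inside $\phi_{12}$ reappears in that price.

**Corollary 1.** *If $d_2\le d_1^A$, then*
$$\Gamma(\mathbb R^{d_1\times d_2})\asymp\frac{\sqrt{d_1}}{\ell}\,\Big[\log\Big(1+\big(d_2\ell^2/d_1^2\big)^{1/3}\Big)\Big]^{1/2}.$$

| Shape, with $d_1$ large | Price over all matrices |
|---|---|
| $d_1=d_2=d$ | $d^{1/3}/\log^{2/3}d$ |
| $d_2\le d_1^2/\ell^2$ | $(d_1d_2)^{1/6}/\log^{2/3}d_1$ |
| $d_2=d_1^2$ | $\sqrt{d_1\log\log d_1}/\log d_1$ |
| $d_2=d_1^A$, $A>2$ fixed | $\sqrt{d_1/\log d_1}$ |

In the square case, an extremal pattern is a random bipartite graph with $d^{2/3}$ vertices per side and degrees $d^{1/3}$, up to logarithms. With edges of height $1$, it cannot be detected unless the graph is known. The oracle detects it at height about $d^{-1/6}$.

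### 4.2 Elevated entries

The usual submatrix alternative only bounds the planted entries from below. Our test allows this too.

**Corollary 2.** *Let $M\in\mathcal L_r$ be nonzero with nonnegative entries, and let $\mu>0$ satisfy $\mu^2\ge C\frac r{L(r)}\mu^*(M)^2$ for a large enough $C=C(\eta)$. Then $\mathcal R(\Delta^*,X)<\eta$ for every $X$ with $X\ge\mu M$ entrywise.*

When $M$ is the indicator of a block, this recovers the unrestricted adaptation result of Zheng and Wang (2026, Corollary 2). The corollary also covers any fixed number of overlapping blocks, each with unknown nonnegative row and column weights.

## 5 Discussion

### 5.1 Discussion on the proposed test

For the full class, $F_{k,\mathcal M}$ is a sum of squares of normalized counts of all bipartite multigraphs with $k$ edges. The oracle knows which linear combination of these counts to use. Our test pays $\sqrt k/L(k)$ for using all of them. On the other hand, $k\omega_k(X)\le\|X\|^2$, so a test of the total energy pays at most $\sqrt{d_1d_2}/k$. For square matrices these two costs cross at $k\asymp(d\log d)^{2/3}$, where both have order $(d/\log^2d)^{1/3}$.

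Averaging over imaginary noise is the classical construction of Hermite polynomials. Here subharmonicity and anticoncentration turn it into a power guarantee that is uniform in the degree. Zheng and Wang also announce a test based on complex polynomials, in their Supplement S3, and we claim no priority for this device.

### 5.2 Conclusion and future work

Knowing the pattern is worth a constant factor at bounded rank and a polynomial factor in general. Three questions remain.

- **Intermediate ranks.** When $r\to\infty$ and $r=d_2^{o(1)}$, the bounds in Theorem 2 do not match. We do not know whether adaptation is free up to rank $\log d$ for $d\times d$ matrices.
- **Extreme shapes.** The upper bound in Theorem 1 does not cover $d_2$ superpolynomial in $d_1$.
- **Computation.** We make no claim that $\Delta^*$ is efficient. The price may change if both the test and the oracle must run in polynomial time.

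# Supplementary Material

The standard facts (F1)–(F6) used below are stated in Section C.

## A Proof of lower bounds

Throughout this section, $s$ is an integer with $1\le s\le s_*$. Then $s\ell\le d_1\Lambda(s)$. Since $\Lambda(s)\le\ell\wedge(d_2/s^2)$, it follows that $s\le d_1$ and $s\le d_2^{2/3}$.

For $i=1,2$, let $S_i,S_i'$ be independent uniform $s$-subsets of $[d_i]$. Put $W_i=|S_i\cap S_i'|$ and $\lambda_i=s^2/d_i$. Fix $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)^2\le1+(1-\eta)^2$.

### A.1 Two lemmas

**Lemma 1.** *Let $X$ be a finitely supported random element of $\mathcal M\cap\mathcal S_s$, with independent copy $X'$. Suppose that an event $\mathcal A$, depending on the variables that generate $X$, satisfies*
$$\mathbb P(\mathcal A)\ge1-\delta,\qquad\|X\|^2\ge B>0\text{ on }\mathcal A,\qquad\mathbb E\big[\mathbf 1_{\mathcal A}e^{\langle X,X'\rangle}\big]\le1+\delta.$$
*Then $\Gamma(\mathcal M)\gtrsim B/(s\ell)$.*

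*Proof.* The orbit of a nonzero $M\in\mathcal S_s$ has at most $(d_1d_2)^s\le e^{2s\ell}$ elements. The test that rejects when $\max_g\langle Y,gM\rangle>\mu\|M\|^2/2$ therefore has risk at most $(e^{2s\ell}+1)e^{-\mu^2\|M\|^2/8}$ against $\mu M$. Hence $\mu^*(M)^2\lesssim s\ell/\|M\|^2$.

Apply (F1) to the law of $X$ given $\mathcal A$. Its second moment is at most $(1+\delta)/(1-\delta)^2$. So for every test $\Delta$ there is $M\in\mathcal M\cap\mathcal S_s$ with $\|M\|^2\ge B$ and $\mathcal R(\Delta,M)\ge1-(1-\eta)/2>\eta$. Taking $\mu=1$ in Definition 3 gives $\Gamma(\Delta,\mathcal M)\ge\mu^*(M)^{-2}\gtrsim B/(s\ell)$. ∎

The next bound is of the type proved by Knight and Chhor. We give a direct proof, whose last step is the argument of their Lemma 1.

**Lemma 2.** *For $c=c(\eta)>0$ small enough, $\theta=c\ell/s$ satisfies $\mathbb Ee^{\theta W_1W_2}\le1+\delta$.*

*Proof.* Take $c\le1/6$. For an integer $w>1/\theta$,
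$$\mathbb P(W_2=w)\le\binom sw\Big(\frac s{d_2}\Big)^w\le(e\lambda_2\theta)^w\le\big(ec\ell d_2^{-1/3}\big)^w.$$
Also $e^{\theta W_1w}\le(ed_2)^{w/6}$. The event $\{\theta W_2>1\}$ thus contributes at most $\sum_{w\ge1}(Cc)^w$, with $C$ absolute.

On the complementary event, apply (F2) to $W_1$ and use $e^x-1\le2x$ on $[0,1]$. The contribution is at most $\mathbb Ee^{2\theta\lambda_1W_2}$. Now $\theta\lambda_1=cs\ell/d_1\le c\log(1+1/\lambda_2)$. A second use of (F2) gives the bound
$$\exp\big(\lambda_2[(1+1/\lambda_2)^{2c}-1]\big)\le e^{2c}.$$
The two contributions sum to at most $1+\delta$ when $c$ is small. ∎

### A.2 Proof of the lower bound in Theorem 1

Since $\Gamma\ge1$, we may assume that $(s\wedge s_*)/\ell$ exceeds a large constant. Replace $s$ by $\lfloor s\wedge s_*\rfloor$.

Let $X$ vanish outside $S_1\times S_2$ and have i.i.d. Bernoulli($p$) entries inside, where $p^2(e-1)=\theta$. By Lemma 2,
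$$\mathbb Ee^{\langle X,X'\rangle}=\mathbb E\big(1+p^2(e-1)\big)^{W_1W_2}\le1+\delta.$$
By Chebyshev's inequality, $\mathcal A=\{\|X\|^2\ge ps^2/2\}$ has probability at least $1-4/(ps^2)\ge1-\delta$. Lemma 1 gives a price of order at least $ps/\ell\asymp\sqrt{s/\ell}$. ∎

### A.3 Proof of the lower bound in Theorem 2

We may assume that $r/\ell$ and $s_*/\ell$ exceed a large constant. Take $s=\lfloor s_*\rfloor$ and replace $r$ by $r\wedge\lfloor\sqrt{s\ell}\rfloor$, so that $r\le s$. It suffices to prove a lower bound of order $r/\ell$.

Let $U,V$ be independent $s\times r$ matrices of uniform signs, with rows indexed by $S_1$ and $S_2$ respectively. Let $X=\sqrt\kappa\,UV^\top$ on $S_1\times S_2$ and $X=0$ elsewhere, where $\kappa=\varepsilon/s$. Set
$$\mathcal A=\big\{\|U\|_{\rm op}\vee\|V\|_{\rm op}\le C_1\sqrt s,\ \ \|UV^\top\|^2\ge rs^2/2\big\}.$$
The variable $\|UV^\top\|^2=\langle U^\top U,V^\top V\rangle$ has mean $rs^2$ and variance $2r(r-1)s^2$. Chebyshev's inequality and (F3) give $\mathbb P(\mathcal A)\ge1-\delta$ for a suitable $C_1=C_1(\eta)\ge 1$. Choose $\varepsilon=\varepsilon(\eta)>0$ with $\varepsilon C_1^2\le1/2$ and $2\varepsilon^2\le c$.

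Condition on the supports. Write $I=S_1\cap S_1'$, $J=S_2\cap S_2'$ and $N=U_IV_J^\top$. Then
$$\langle X,X'\rangle=\kappa\sum_{a=1}^r(u_a')^\top Nv_a',$$
where $u_a',v_a'$ are independent sign vectors. On $\mathcal A$ we have $\|\kappa N\|_{\rm op}\le1/2$. Integrate $v_a'$ using $\cosh x\le e^{x^2/2}$, and then integrate $u_a'$ using (F4). This bounds the conditional expectation of $e^{\langle X,X'\rangle}$ given $U,V$ by
$$\exp(r\kappa^2\|N\|^2)=\prod_{j\in J}\exp\big(\tfrac12\|Qv_j\|^2\big),\qquad Q=\sqrt{2r}\,\kappa\,U_I,$$
where the $v_j$ are the rows of $V$.

Now keep only the restriction on $\|U\|_{\rm op}$ in $\mathcal A$. It gives $\|Q\|_{\rm op}^2\le2\varepsilon^2C_1^2r/s\le1/2$. Moreover $\|Q\|^2=2r^2\kappa^2W_1\le\theta W_1$. Applying (F4) to each $v_j$ yields
$$\mathbb E\big[\mathbf 1_{\mathcal A}e^{\langle X,X'\rangle}\big]\le\mathbb Ee^{\theta W_1W_2}\le1+\delta.$$
Lemma 1 applies with $B=\varepsilon rs/2$. ∎

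## B Proof of upper bounds

### B.1 Preliminary estimates

**Proof of (3).** This is the standard calculation, as in Abdalla, Paouris and Vershynin (2026, Proposition 2.1). The uniform prior on the orbit of $\mu M$ has second moment
$$1+\sum_{k\ge1}\frac{\mu^{2k}\|T_k(M)\|^2}{k!}\le1+\sum_{k\ge1}\big(e\mu^2\omega(M)\big)^k.$$
If $e\mu^2\omega(M)\le(1-\eta)^2/2$, this is at most $1+(1-\eta)^2$. By (F1), every test then has risk greater than $\eta$. ∎

**Norms of the polynomials.** The monomials $Z^\alpha$ are orthogonal, and $\mathbb E|Z^\alpha|^2=2^{|\alpha|}\alpha!$. Hence $F(z)=\langle B,z^{\otimes m}\rangle$ satisfies $[F]^2=2^mm!\|B\|^2$ when $B$ is symmetric. Symmetrization does not increase the norm, and $\|\sum_ae_a\otimes e_a\|^2=D_k(\mathcal M)$. Therefore
$$[F_{k,\mathcal M}]^{1/k}\le4k\,D_k(\mathcal M)^{1/(2k)}.\tag{7}$$
Together with (4), this proves (6).

If $Q$ is the sum of the squares of $n$ distinct variables, the multinomial theorem gives
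$$[Q^k]^2=4^kk!^2\sum_{|\beta|=k}\prod_{a=1}^n\binom{2\beta_a}{\beta_a}\le16^kk!^2\binom{n+k-1}k\le\big(16k(n+k)\big)^k.$$
The $d_2$ summands in (c) are orthogonal, and the polynomial (d) has squared norm $8d_1$. So every real $X$ satisfies
$$\|X_{IJ}\|^2\le4\sqrt{q(|I||J|+q)}\;t(X)\qquad\text{for }q=\lceil(|I|+|J|)\ell\rceil,\tag{8}$$
$$\Big(\sum_j\|x_j\|^{2q}\Big)^{1/q}\le4\,d_2^{1/(2q)}\sqrt{q(d_1+q)}\;t(X)\qquad\text{for all integers }q\ge1,\tag{9}$$
$$d_2^{-1}\Big\|\sum_jx_j\Big\|^2\le\sqrt{8d_1}\;t(X).\tag{10}$$

### B.2 Proof of Proposition 1

A monomial of degree $k$ involves at most $k$ rows and $k$ columns. Hence a polynomial of degree $k$ that vanishes on $\mathcal S_k$ is zero. Applying this to $X\mapsto\langle B,T_k(X)\rangle$ shows that $V_k(\mathcal S_k)=V_k(\mathbb R^{d_1\times d_2})$. Since $\mathcal S_k\subset\mathcal L_k$, family (a) has at most $2k$ distinct members. Family (b) has at most $(d_1+d_2)^{k/\ell}\le e^k$ members. Thus $|\mathcal F_k|\le2k+e^k+2\le8^k$.

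Two applications of Markov's inequality give
$$\mathbb P_0(\Delta^*=1)\le2\,\mathbb P(t(Z)>h)\le2\sum_{k\ge1}8^kh^{-2k}\le32/h^2<\eta/2.$$

For the type II error, choose $k$ and $F\in\mathcal F_k$ with $(|F(X)|/[F])^{1/k}\ge t(X)/2$. The function $w\mapsto|F(X+wZ)|^{1/(2k)}$ is subharmonic on $\mathbb C$, and $wZ$ has the law of $Z$ when $|w|=1$. Averaging over the unit circle gives
$$\mathbb E|F(X+Z)|^{1/(2k)}\ge|F(X)|^{1/(2k)}.$$
Now $|F(X+Z)|^2$ is a real polynomial of degree at most $4k$ in $(E,E')$. By (F5),
$$\mathbb P_X(\Delta^*=0)\le2\,\mathbb P\Big(|F(X+Z)|^{1/(2k)}\le\sqrt h\,[F]^{1/(2k)}\Big)\le2C_0\sqrt{2h/t(X)}.$$
This is at most $\eta/2$ when $t(X)\ge C_\eta$. ∎

### B.3 Proof of Proposition 2

**Reduction to connected multigraphs.** The invariant homogeneous polynomials of degree $k$ are exactly the functions $\langle B,T_k(\cdot)\rangle$. Hence $D_k(\mathcal M)$ is the dimension of the space of their restrictions to $\mathcal M$.

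Let $H$ be a bipartite multigraph with row vertices and column vertices, none of them isolated. Set
$$\hom_H(X)=\sum_f\ \prod_{\text{edges }(a,b)}X_{f(a)f(b)},$$
where $f$ sends row vertices to $[d_1]$ and column vertices to $[d_2]$. The $G$-average of a monomial is a multiple of such a sum restricted to maps that are injective on each side. By inclusion–exclusion, the restricted sum is a linear combination of unrestricted sums with the same number of edges. So the $\hom_H$ with $k$ edges span the invariants of degree $k$.

Let $c_j(\mathcal M)$ be the dimension of the span of the restrictions to $\mathcal M$ of the $\hom_H$ with $H$ connected and having $j$ edges. Each $\hom_H$ factors over the components of $H$, and $k$ has $2^{k-1}$ compositions. Therefore
$$D_k(\mathcal M)^{1/k}\le2\max_{j\le k}c_j(\mathcal M)^{1/j}.\tag{11}$$

**Counting connected multigraphs.** We claim that, for every $\mathcal M$,
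$$c_j(\mathcal M)^{1/j}\lesssim j/L(j)^2.\tag{12}$$
A connected $H$ with $j$ edges has $v\in[2,j+1]$ vertices. It is specified by a plane spanning tree rooted at a row vertex, together with a multiset of $m=j+1-v$ further pairs of vertices. There are at most $4^j$ such trees. The number of multisets is at most $x^{-m}(1-x)^{-v^2}$ for every $x\in(0,1)$. With $x=j/(j+v^2)$, this is at most $e^j(1+v^2/j)^m$.

Put $a=1+j/L(j)^2$ and $u=vL(j)/j$. Then $a\asymp j/L(j)^2$, $a\le2^j$, and $\log a\ge c_0L(j)$ for an absolute $c_0>0$. Since $1+v^2/j\le(1+u^2)a$,
$$(1+v^2/j)^m\le(1+u^2)^ja^{j+1-v}\le a^{j+1}\big[(1+u^2)e^{-c_0u}\big]^j\le(Ca)^j.$$
Summing over $v$ proves (12). The function $x/L(x)^2$ is of constant order on $[1,e]$ and increasing afterwards. So (11) and (12) give the first assertion.

**Counting symmetric polynomials.** Let $\nu(j,r)$ be the number of multisets of nonzero vectors in $\mathbb Z_{\ge0}^r$ whose entries sum to $j$ in total. It bounds the dimension of the homogeneous polynomials of degree $j$, in any number of vectors of $\mathbb R^r$, that are symmetric in those vectors. For $0<x\le1/2$,
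$$\nu(j,r)\le x^{-j}\prod_{\alpha\ne0}(1-x^{|\alpha|})^{-1}\le x^{-j}\exp\big(2(1-x)^{-r}\big)\le x^{-j}\exp(2e^{2xr}).$$
The choice $x=\frac12\big(1\wedge\frac{L(j)}r\big)$ makes $e^{2xr}\le ej$. Hence
$$\nu(j,r)^{1/j}\lesssim1+r/L(j).\tag{13}$$

**The class $\mathcal S_s$.** An invariant vanishes on $\mathcal S_s$ if it vanishes on the matrices supported in the first $s\wedge d_1$ rows. On those matrices it is a symmetric polynomial of the columns. Thus $c_j(\mathcal S_s)\le\nu(j,s)$. Use (12) for $j\le sL(s)$ and (13) for $j>sL(s)$. In both cases $c_j(\mathcal S_s)^{1/j}\lesssim s/L(s)$, and (11) gives the second assertion.

**The class $\mathcal L_r$.** If $H$ is connected and the matrices $X_b$ share no nonzero rows or columns, then $\hom_H(\sum_bX_b)=\sum_b\hom_H(X_b)$. So any linear relation among connected $\hom_H$ that holds at rank at most $r$ holds on all of $\mathcal L_r$.

For $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$, the polynomial $\hom_H(UV^\top)$ is symmetric and homogeneous of degree $j$ in the rows of $U$, and likewise in the rows of $V$. Thus $c_j(\mathcal L_r)\le\nu(j,r)^2$. Use (12) for $j\le r^2$ and (13) for $j>r^2$. In both cases $c_j(\mathcal L_r)^{1/j}\lesssim r^2/L(r)^2$, and (11) gives the third assertion. ∎

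### B.4 Proof of Proposition 3

Part 1 follows from (6) and Proposition 2.

For part 2, take $X\ne0$ and normalize so that $t(X)=1$. We may assume that $d_1$ exceeds a constant depending on $A$, since otherwise part 1 applies with $r=d_1$. We have $\ell\asymp\log d_1$. For large $d_1$ we also have $d_1\Lambda(d_1^{3/5})\ge d_1^{4/5}/2\ge d_1^{3/5}\ell$, so
$$d_1^{3/5}\le s_*\le d_1.\tag{14}$$
We will use the elementary bound
$$\|N\|_k\le\frac ku\big(\mathbb Ee^{uN}\big)^{1/k}\qquad(N\ge0,\ u>0).\tag{15}$$

**Case 1: $s\le d_1^{1/4}$.** Enclose the support of $X$ in an $s\times s$ block. This block meets its image under a uniform $g$ in a block of size $W_1\times W_2$, with $W_i$ as in (F2). Cauchy–Schwarz, (8) and the inequality $W_1W_2\le s(W_1+W_2)$ give
$$|\langle X,gX\rangle|\le\max_{|I|=W_1,\,|J|=W_2}\|X_{IJ}\|^2\lesssim\big(1+\sqrt{s/\ell}\big)\,\ell\,(W_1+W_2).$$
For $u=\frac12\log d_1$, (F2) gives $\mathbb Ee^{uW_i}\le e$. By (15), $\|W_i\|_k\lesssim k/\ell$. Hence $\omega_k(X)\lesssim1+\sqrt{s/\ell}$ for every $k$.

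**Case 2: $d_1^{1/4}<s\le s_*$.** By (6) and Proposition 2, $\omega(X)\lesssim\sqrt{s/L(s)}\asymp\sqrt{s/\ell}$.

**Case 3: $s>s_*$.** Here $X$ may be any matrix. Put
$$\gamma=\sqrt{s_*/\ell}\ge1,\qquad K=s_*\ell=d_1\Lambda(s_*).$$
For $k\le K$, (6), Proposition 2 and (14) give $\omega_k(X)\lesssim\sqrt K/L(K)\lesssim\gamma$.

Now fix $k>K$. Let $a_{jj'}=\langle x_j,x_{j'}\rangle$, and let $\sigma$ be a uniform permutation of $[d_2]$. The average of $X^{\otimes k}$ over column permutations has squared norm $\mathbb E(\sum_ja_{j\sigma(j)})^k$. Averaging further over row permutations cannot increase the norm. Thus
$$k\,\omega_k(X)\le\Big\|\sum_ja_{j\sigma(j)}\Big\|_k.\tag{16}$$
We show that the right side is $O(\gamma k)$ by splitting the entries of $a$ at level $\gamma$.

Put $v=(d_2\gamma^2)^{-1}\sum_{j,j'}a_{jj'}^2$. By (9) with $q=1$, we have $\sum a_{jj'}^2\le\|X\|^4\le32d_1d_2$. By (14),
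$$v\le32d_1\ell/s_*\le32d_1^{2/5}\ell,\qquad\text{so}\qquad v\,d_1^{1/5}\le32K\le32k.\tag{17}$$

*Small entries.* Let $b_{jj'}=a_{jj'}\mathbf 1\{|a_{jj'}|\le\gamma\}$ and $S=\sum_jb_{j\sigma(j)}$. Since $|a_{jj'}-b_{jj'}|\le a_{jj'}^2/\gamma$, (10) and (17) give
$$|\mathbb ES|\le d_2^{-1}\Big\|\sum_jx_j\Big\|^2+\gamma v\lesssim\sqrt{d_1}+\gamma k\lesssim\gamma k.$$
By (F6), $\|S-\mathbb ES\|_k\lesssim\gamma\sqrt{vk}+\gamma k\lesssim\gamma k$.

*The number of large entries.* Let $N=\#\{j:|a_{j\sigma(j)}|>\gamma\}$. At most $vd_2$ pairs $(j,j')$ have $|a_{jj'}|>\gamma$. Since $d_2!/(d_2-w)!\ge(d_2/e)^w$,
$$\mathbb E\binom Nw\le\frac{(vd_2)^w}{w!}\,\frac{(d_2-w)!}{d_2!}\le\frac{(ev)^w}{w!}\qquad(0\le w\le d_2).$$
For $u=\frac15\log d_1$, it follows from (17) that
$$\mathbb Ee^{uN}=\sum_w(e^u-1)^w\,\mathbb E\binom Nw\le\exp(eve^u)\le e^{32ek}.$$
By (15), $\|N\|_k\lesssim k/\ell$.

*The size of large entries.* Let $m=\lceil s_*\rceil$, and let $\tau$ be the mean of the $m$ largest values of $\|x_j\|^2$. Write $\Lambda_*=\Lambda(s_*)$ and $q=\lceil\Lambda_*\rceil\le d_1$. Jensen's inequality, (9) and the identity $d_2/s_*^2=e^{\Lambda_*}-1$ give
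$$\tau\le4\,(e^{\Lambda_*}-1)^{1/(2q)}\sqrt{2qd_1}\lesssim\sqrt{d_1\Lambda_*}=\gamma\ell.$$
For the second inequality, use $q=1$ and $e^{\Lambda_*}-1\le2\Lambda_*$ if $\Lambda_*\le1$, and use $\Lambda_*\le q\le2\Lambda_*$ otherwise.

Any $N$ distinct columns have total squared norm at most $(m+N)\tau$, and $|a_{jj'}|\le\frac12(\|x_j\|^2+\|x_{j'}\|^2)$. Therefore
$$\Big\|\sum_ja_{j\sigma(j)}-S\Big\|_k\le\tau\,(m+\|N\|_k)\lesssim\gamma\ell\,(s_*+k/\ell)\lesssim\gamma k.$$
Together with the bound on $S$ and (16), this gives $\omega_k(X)\lesssim\gamma$. ∎

## C Additional technical facts

**(F1) Second moment bound.** Let $X,X'$ be i.i.d. and finitely supported. The likelihood ratio of $\mathbb E\,\mathbb P_X$ to $\mathbb P_0$ has second moment $\mathbb Ee^{\langle X,X'\rangle}$ under $\mathbb P_0$. By Cauchy–Schwarz, every test satisfies
$$\mathbb P_0(\Delta=1)+\mathbb E\,\mathbb P_X(\Delta=0)\ge1-\tfrac12\big(\mathbb Ee^{\langle X,X'\rangle}-1\big)^{1/2}.$$

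**(F2) Hoeffding (1963, Theorem 4).** Let $W$ be the size of the intersection of a uniform $s$-subset of $[d]$ with a fixed $s$-subset. Comparison with the binomial law gives $\mathbb Ee^{uW}\le\exp\big((e^u-1)s^2/d\big)$.

**(F3) Vershynin (2018, Theorem 4.4.5).** An $s\times r$ matrix of independent uniform signs has operator norm at most $C(\sqrt s+\sqrt r+x)$ with probability at least $1-2e^{-x^2}$.

**(F4)** If $\xi$ is a vector of independent uniform signs and $\|Q\|_{\rm op}^2\le1/2$, then $\mathbb Ee^{\|Q\xi\|^2/2}\le e^{\|Q\|^2}$. Indeed, for an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{\|Q\xi\|^2/2}=\mathbb Ee^{\langle Q\xi,\zeta\rangle}\le\mathbb Ee^{\|Q^\top\zeta\|^2/2}=\det(\mathrm{Id}-QQ^\top)^{-1/2}\le e^{\|Q\|^2}.$$

**(F5) Carbery and Wright (2001, Theorem 8, with $q=1$).** There is an absolute $C_0$ such that every nonzero real polynomial $P$ of degree at most $m$ in a standard Gaussian vector satisfies
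$$\mathbb P\big(|P|^{1/m}\le u\big)\le C_0\,u\big/\mathbb E|P|^{1/m}\qquad(u>0).$$

**(F6) Bercu, Delyon and Rio (2015, Theorem 4.3).** Let $b$ be a real $d\times d$ array, $\sigma$ a uniform permutation, $S=\sum_jb_{j\sigma(j)}$ and $w=d^{-1}\sum_{j,j'}b_{jj'}^2$. For an absolute $c>0$ and all $x>0$,
$$\mathbb P(|S-\mathbb ES|\ge x)\le4\exp\Big(-\frac{cx^2}{w+x\max|b_{jj'}|}\Big).$$
Integrating gives $\|S-\mathbb ES\|_k\lesssim\sqrt{wk}+k\max|b_{jj'}|$ for $k\ge1$.

## D Proof of the corollaries in Section 4

**Corollary 1.** By (1), $u=s_*\ell/d_1$ solves $u^2(e^u-1)=b$, where $b=d_2\ell^2/d_1^2$. Considering $u\le1$ and $u>1$ separately gives $u\asymp\log(1+b^{1/3})$. Substitute $s_*/\ell=d_1u/\ell^2$ in (2) with $s=d_2$. The additive $1$ is absorbed because $s_*\gtrsim\ell$ when $d_2\le d_1^A$. ∎

**Corollary 2.** For real $X$, the value $F_{k,\mathcal L_r}(X)$ is the squared norm of the projection of $X^{\otimes k}$ onto $V_k(\mathcal L_r)$. This space contains the nonzero tensor $T_k(M)$, whose entries are nonnegative. Hence, for $X\ge\mu M$ and every $g\in G$,
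$$F_{k,\mathcal L_r}(gX)\ge\frac{\langle T_k(M),X^{\otimes k}\rangle^2}{\|T_k(M)\|^2}\ge\mu^{2k}\|T_k(M)\|^2.$$
By (7) and Proposition 2, $t(gX)\gtrsim\mu^2\omega(M)L(r)/r$. The claim follows from (3) and Proposition 1. ∎
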